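# Compression of Monotone Boolean Functions Via Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Storing a monotone Boolean function of $k$ variables takes about $B_k=\binom{k}{\lfloor k/2\rfloor}$ bits in the worst case. We ask whether the reduced ordered binary decision diagram (ROBDD), and the universal code that Kieffer, Flajolet and Yang built on it, attain this economy. With a variable order fixed in advance, they do not. We show that for each monotone function, all but a vanishing fraction of the orders give a diagram of at most $(2+o(1))B_k/k$ vertices and a codeword of at most $(1+o(1))B_k$ bits. Both constants are optimal. In particular, for every large $k$ some monotone function needs $(2-o(1))B_k/k$ vertices in every order. Almost all monotone functions need fewer: in every order, their size is asymptotic to $B_k/k$ times an explicit oscillating factor less than $1.88$.

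## 1 Introduction

Let $\mathcal M_k$ be the set of monotone Boolean functions of $k$ variables, and put
$$B_k=\binom{k}{\lfloor k/2\rfloor}\sim 2^k\sqrt{2/(\pi k)}.$$
A function $f\in\mathcal M_k$ and an order $\omega$ of its variables determine a truth table $x=x(f,\omega)$ of length $2^k$. Let $G_x$ be its ROBDD [2], with $|G_x|$ vertices. Kieffer, Flajolet and Yang [1] compress any string of length $2^k$ by encoding its ROBDD as a codeword $\sigma(x)$. They bound the redundancy against finite-state sources, using the estimate $|G_x|\le(2+o(1))2^k/k$ of Liaw and Lin [3].

Their method treats a data string as a Boolean function. It is natural to ask how well it does when the data really is a Boolean function with some structure. Monotonicity is a basic test, because the ideal codeword length is known: $|\mathcal M_k|\ge 2^{B_k}$, and $\log_2|\mathcal M_k|\sim B_k$ by Kleitman's theorem [4]. We prove the following as $k\to\infty$.

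- For each $f\in\mathcal M_k$, almost every order gives $|G_x|\le(2+o(1))B_k/k$ and $|\sigma(x)|\le(1+o(1))B_k$ (Theorem 1). The good orders depend on $f$.
- The largest size of an optimally ordered diagram of a function in $\mathcal M_k$ is asymptotic to $2B_k/k$ (Theorem 2).
- For almost all $f\in\mathcal M_k$, every order gives $|G_x|\sim\Phi(\tau_k)B_k/k$, where $\Phi<1.88$ is an explicit periodic function and $\tau_k=\log_2\big(k\sqrt{(\pi/2)\log_2k}\,\big)$ (Theorem 3).

For unrestricted functions, the worst-case size divided by $2^k/k$ oscillates between $1$ and $2$. Outside narrow ranges of $k$, almost all functions have asymptotically this worst size, which is called the Shannon effect [5, 6]. Monotone functions behave differently. Their worst case does not oscillate, their typical case does, and the Shannon effect fails for all large $k$.

The closest earlier result concerns circuits, for which the worst-case complexity of monotone functions is known asymptotically and has order $B_k/k$ (Pippenger [7]). For ROBDD's, there are results on functions with a given number of ones [8], on the hardness of ordering the variables of a monotone function [9], and on monotone 2-CNFs [10]. We know of no earlier determination of even the order of growth in Theorem 2. Counting diagrams gives the lower bound $(1-o(1))B_k/k$. Combining [3] with [4] gives the upper bound $O(2^k/(k\sqrt{\log k}))$, which is larger by a factor of order $\sqrt{k/\log k}$.

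Several tools are borrowed. Lemma 3 is a version of the Kleitman–Winston algorithm [11], run in two phases as in [12]. Lemma 5 uses the entropy proof of Chang's inequality [13]. The construction in Section 5 is inspired by Talagrand's random monotone functions [14] and uses Marshall–Olkin exponential variables [15]. Theorem 3 relies on a structure theorem of Korshunov [16].

## 2 ROBDD's Representing Monotone Functions

From now on $\log$ has base two, and $h$ is the binary entropy function. Points of $\{0,1\}^k$ are identified with subsets of $[k]=\{1,\dots,k\}$. *Layer* $i$ consists of the subsets of size $i$. "With high probability" means with probability $1-o(1)$, uniformly in $f$.

Fix $f$ and $\omega$, and let $J_j$ be the set of the last $j$ variables in the order. Cut $x$ into $2^{k-j}$ substrings of length $2^j$, called *$j$-blocks*. The $j$-block indexed by $z\subseteq[k]\setminus J_j$ is the truth table of the monotone function $y\mapsto f(z\cup y)$, $y\subseteq J_j$. Blocks are counted by position unless we call them distinct. Write

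- $n_j$ for the number of nonconstant $j$-blocks;
- $w_j$ for the number of distinct $j$-blocks, so that $w_j\le n_j+2$;
- $Q=w_0+w_1+\dots+w_k$.

The vertices of $G_x$ correspond to the distinct $0$-blocks together with the distinct blocks whose two halves differ.

Put $\ell=\lceil\log k+2\log\log k\rceil$. By Stirling's formula, $B_{k-j}=O(2^{-j}B_k)$ for $j\le k/2$. Hence
$$\sum_{j>\ell}(j+1)B_{k-j}=O\Big(\frac{B_k}{k\log k}\Big).\tag{1}$$
Also, uniformly for $j\le\ell$ and $|i-k/2|\le2\ell$,
$$\binom{k-j}{i}=(1+o(1))2^{-j}B_k.\tag{2}$$

**Lemma 1.** *For every $j$, we have $2w_j-1\le|G_x|\le Q$.*

*Proof.* The upper bound follows from the description of the vertices. For the lower bound, follow paths from the root until they first reach a terminal vertex or a vertex testing a variable of $J_j$. They end at $w_j$ different vertices. These are the leaves of a tree in which every vertex has at most two children, so the tree has at least $w_j-1$ other vertices. ∎

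*Definition.* A *boundary edge* of $f$ is an edge of the cube on whose ends $f$ takes different values. Let $b(f)$ be the number of boundary edges, and let $b_i$ be the number in direction $i$.

The next lemma is standard.

**Lemma 2.** *Let $f\in\mathcal M_k$.*

*(a) We have $b(f)\le\lceil k/2\rceil B_k$ and $\sum_i b_i^2\le4^{k-1}$.*

*(b) For a uniformly random order, $E\,n_j\le jB_{k-j}$.*

*Proof.* A uniformly random maximal chain contains at most one boundary edge. It contains a given edge between layers $i$ and $i+1$ with probability $1/(k\binom{k-1}{i})$, and $k\binom{k-1}{i}\le\lceil k/2\rceil B_k$. This gives the first bound. By monotonicity, the numbers $2^{1-k}b_i$ are the degree-one Fourier coefficients of $2f-1$. Parseval's identity gives the second bound.

For (b), choose $z\subseteq[k]\setminus J_j$ uniformly. Its block is nonconstant exactly when $f(z)\ne f(z\cup J_j)$. Given $|z|=i$, the pair $(z,z\cup J_j)$ is distributed as the members of sizes $i$ and $i+j$ of a random maximal chain. On any one chain, at most $j$ values of $i$ give different values of $f$. Each value of $|z|$ has probability at most $2^{j-k}B_{k-j}$. Multiplying by the number $2^{k-j}$ of blocks proves (b). ∎

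## 3 Encoding Method

We use the code of [1], and recall what we need of it. For $0\le j<k$, list the distinct $(j+1)$-blocks in order of first appearance. Replace each by its two halves, or by one half if the halves are equal. Call the resulting sequence $v_j$, so that $|v_j|\le2w_{j+1}$. Deleting the first appearance of each term leaves a sequence $\tilde v_j$. For a sequence $u$, let $H(u)$ be its length times its empirical entropy.

**Property 1.** $\sum_jH(\tilde v_j)\le|\sigma(x)|\le\sum_jH(\tilde v_j)+O(Q)$.

**Property 2.** The terms of $\tilde v_0,\dots,\tilde v_{k-1}$ occupy pairwise disjoint blocks of $x$.

Both come from [1, Sections 3 and 4]. The encoder splits $\tilde v_j$ into two parts having no term in common and pays their entropies, whose sum lies between $H(\tilde v_j)-|v_j|$ and $H(\tilde v_j)$. It also pays $|v_j|$ bits for frequencies, and $O(Q)$ further bits over all levels. Property 2 holds because each term is a repeated block whose parent is a first appearance, and a repeated block contains no first appearance.

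The code of [1] requires the halves of $x$ to differ. In general, we first discard duplicate halves for as long as possible and record how often this was done. This costs $O(\log k)$ bits and preserves both properties.

*Example 1.* Fix any order, and number the variables accordingly. Let $j$ be the least even integer with $B_j\ge k$, so that $2^j=\Theta(k\sqrt{\log k})$. Choose distinct sets $y_1,\dots,y_{k-j}\subseteq J_j$ of size $j/2$ such that $y_i$ contains the first variable of $J_j$ exactly when $i$ is odd. For $z\subseteq[k-j]$ and $y\subseteq J_j$, let $f(z\cup y)=1$ if and only if $|y|>j/2$ or $y=y_i$ for some $i\in z$.

This function is monotone, and its $2^{k-j}$ $j$-blocks are distinct. The left half of a block records the even-numbered bits of $z$, and the right half records the odd-numbered bits. So $v_{j-1}$ has at least $2^{k-j}$ terms and takes $O(2^{(k-j)/2})$ values, each $O(2^{(k-j)/2})$ times. By Lemma 1 and Property 1,
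$$|G_x|=\Omega\Big(\frac{2^k}{k\sqrt{\log k}}\Big),\qquad|\sigma(x)|=\Omega\Big(\frac{2^k}{\sqrt{\log k}}\Big).$$
Thus any order fixed in advance can miss the ideal length $B_k$ by a factor of order $\sqrt{k/\log k}$.

To analyze a random order, we assign to small blocks a weight that is controlled by their boundary edges. The encoder does not use this weight.

**Lemma 3.** *There are numbers $\gamma_t\to0$ with the following property. For each large $t$ there is a map $c:\mathcal M_t\to[0,2^t]$, zero on the two constant functions, such that*
$$\sum_{g\in\mathcal M_t}2^{-c(g)}\le3,\qquad c(g)\le(1+\gamma_t)\frac{2b(g)}t+\gamma_t\frac{2^t}t.$$

*Proof.* We give a prefix code for the nonconstant $g$ and let $c(g)$ be the codeword length. Kraft's inequality then gives the first bound. Put $r=\lceil2\log t\rceil$ and $D=\lceil t^{3/4}\rceil$.

*Step (i).* By Lemma 2(b), there is a set of $r$ variables such that at most $rB_{t-r}$ of the subfunctions on these variables are nonconstant. Send this set. For each of the $2^{t-r}$ subfunctions, say whether it is $0$, $1$, or nonconstant. This takes $O(2^t/t^2)$ bits. The decoder now knows $g$ outside a known set $U_1$ of size
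$$|U_1|\le r2^rB_{t-r}=O(2^tt^{-1/2}\log t).$$

*Step (ii).* Start with $U=U_1$. While some point of $U$ has at least $D$ upper neighbors in $U$, take the lexicographically first such point $y$. If $g(y)=0$, remove $y$ from $U$. If $g(y)=1$, remove $y$ and its upper neighbors, which all have value $1$.

The second case occurs at most $|U_1|/D$ times, and the decoder can replay the process from the set of points at which it occurs. Send this set using
$$\lceil|U_1|h(1/D)\rceil=O(2^tt^{-5/4}\log^2t)$$
bits. Then repeatedly remove from $U$ any point that has an upper neighbor outside $U$ with value $0$, or a lower neighbor outside $U$ with value $1$. The values at these points are forced. Call the final set $U_2$.

*Step (iii).* Send the values of $g$ on $U_2$, using $|U_2|$ bits.

The decoder knows the length of each message when it begins, so this is a prefix code.

It remains to bound $|U_2|$. If $y\in U_2$ and $g(y)=0$, each edge going up from $y$ either stays in $U_2$ or is a boundary edge. The same holds for the edges going down when $g(y)=1$. At most $D|U_2|$ edges lie inside $U_2$. Therefore
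$$\sum_{y\in U_2}\min(|y|,t-|y|)\le b(g)+2D|U_2|.$$
Let $u$ be the number of points of the cube with $\big||y|-t/2\big|>D$. Hoeffding's inequality gives $u\le2^{t+1}e^{-2\sqrt t}$. The left side above is at least $(t/2-D)(|U_2|-u)$, so
$$|U_2|\le(1+O(t^{-1/4}))\,(2b(g)/t+u).$$
This proves the second bound. That bound and Lemma 2(a) give $c(g)\le2^t$ for large $t$. ∎

*Definition.* Put $t=\lfloor\frac12\log k\rfloor$. For $j\ge t$, the *weight* $c(u)$ of a $j$-block $u$ is the sum of $c$ over the $t$-blocks it contains.

Thus $c(u)\le2^j$. For $t\le j\le\ell$, summing over all possible $j$-blocks gives
$$\sum_u2^{-c(u)}\le3^{2^{j-t}}=2^{o(k)},\tag{3}$$
because $2^{\ell-t}=O(\sqrt k\log^2k)$.

**Lemma 4.** *For $f\in\mathcal M_k$ and a uniformly random order, $E\,c(x)=O(B_k)$, and $c(x)\le(1+o(1))B_k$ with high probability.*

*Proof.* Lemma 3 gives
$$c(x)\le\frac{2(1+\gamma_t)}t\sum_{i\in J_t}b_i+\gamma_t\frac{2^t}t\,n_t.$$
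By Lemma 2(b), the last term has mean $o(B_k)$. By Lemma 2(a), the sum over $J_t$ has mean at most $(1+1/k)tB_k/2$. Since $J_t$ is a sample without replacement, the variance of this sum is at most $(t/k)\sum_ib_i^2=O(tB_k^2)$. Now apply the inequalities of Markov and Chebyshev. ∎

## 4 Performance Bound

Blocks of weight somewhat below $k$ take too few distinct values to matter. The work lies in counting the heavier blocks, and for this we show that they usually split evenly.

**Lemma 5.** *For $f\in\mathcal M_k$ and a uniformly random order, with high probability*
$$\sum_{j>\ell}w_j=o(B_k/k)\qquad\text{and}\qquad Q\le(2+o(1))B_k/k.$$

*Proof.* The first assertion follows from Lemma 2(b), (1) and Markov's inequality. The levels $j<t$ contribute at most $t2^{\sqrt k}$ to $Q$.

Fix $0<\epsilon<1/4$ and put $K=(1-\epsilon)k$. A $j$-block with $t\le j\le\ell$ is *heavy* if its weight exceeds $K$, and *light* otherwise. By (3), there are at most $2^{K+o(k)}=o(B_k/k)$ distinct light blocks. A heavy $j$-block has $j>\log K$, so heavy blocks occur on only $O(\log\log k)$ levels.

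Call a heavy block $u$ *balanced* if each half has weight at least $(\frac12-\epsilon)c(u)$. Let $Z$ be the number of unbalanced heavy blocks. The heavy blocks are the internal vertices of a forest of full binary trees, whose leaves are the light halves of heavy blocks. These leaves are disjoint, and they are at least as numerous as the internal vertices. A leaf with a balanced parent has weight at least $(\frac12-\epsilon)K$. Hence the number of heavy blocks is at most
$$\frac{c(x)}{(\frac12-\epsilon)K}+2Z.\tag{4}$$

To bound $Z$, fix $j$ with $\log K<j\le\ell$. Condition on the set $J_j$ and on the ordered list of the last $t$ variables. This determines $c(x)$ and the weight of the $j$-block indexed by each $z$. The variable that splits $j$-blocks into halves is still uniformly distributed on $I=J_j\setminus J_t$.

Let $u$ be a heavy $j$-block. Choose an assignment $Y\in\{0,1\}^I$ with probability proportional to the weight of the corresponding $t$-block of $u$. No assignment has probability above $2^t/K$, so the entropy of $Y$ is at least $\log K-t$. Put $p_i=P(Y_i=1)$. Subadditivity of entropy gives
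$$\sum_{i\in I}(1-h(p_i))\le j-\log K=O(\log\log k).$$
If splitting on variable $i$ leaves $u$ unbalanced, then $|p_i-\frac12|>\epsilon$, and so $1-h(p_i)\ge2\epsilon^2$. Since $|I|\ge\frac12\log k-1$, the block $u$ is unbalanced with conditional probability $O(\epsilon^{-2}\log\log k/\log k)$.

There are at most $c(x)/K$ heavy $j$-blocks. Summing over the levels and using Lemma 4, we obtain
$$EZ=O\Big(\frac{(\log\log k)^2}{\epsilon^2\log k}\cdot\frac{B_k}k\Big)=o(B_k/k).$$
By (4) and Lemma 4, with high probability
$$Q\le\frac{(1+o(1))B_k}{(\frac12-\epsilon)(1-\epsilon)k}.$$
Let $\epsilon$ tend to zero slowly. ∎

**Theorem 1.** *There is a sequence $\delta_k\to0$ such that, for every $f\in\mathcal M_k$, all but a fraction $\delta_k$ of the orders $\omega$ give a truth table $x=x(f,\omega)$ with*
$$|G_x|\le(2+\delta_k)\frac{B_k}k\qquad\text{and}\qquad|\sigma(x)|\le(1+\delta_k)B_k.$$

*Proof.* Take an order for which the conclusions of Lemmas 4 and 5 hold. The first bound follows from Lemma 1. By Property 1, it remains to bound $\sum_jH(\tilde v_j)$.

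We always have $H(\tilde v_j)\le|v_j|\log w_j\le2kw_{j+1}$. So the levels $j<t$ and $j\ge\ell$ contribute $o(B_k)$. For $t\le j<\ell$, compare the empirical distribution of $\tilde v_j$ with the distribution proportional to $2^{-c(u)}$. By (3),
$$H(\tilde v_j)\le\sum_{u\text{ a term of }\tilde v_j}c(u)+|v_j|\cdot o(k).$$
Sum this over $j$. By Property 2, the weights add up to at most $c(x)\le(1+o(1))B_k$. The other terms add up to at most $2Q\cdot o(k)=o(B_k)$. ∎

Sending the order costs only $O(k\log k)$ more bits. Every lossless code uses at least $B_k$ bits on some member of $\mathcal M_k$. So, once the order is chosen well, the code of [1] is asymptotically optimal on $\mathcal M_k$ in the worst case.

## 5 Functions That Are Hard in Every Order

A block containing somewhat more than $k$ independent random bits is unlikely to be repeated. We therefore seek an antichain of size about $B_k$ that is spread among subcubes in portions of just over $k$ points, whichever variables span the subcubes. A middle layer will not do, since it meets subcubes in portions of very different sizes. We roughen it by a random monotone height function.

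Fix $0<\epsilon<1/4$ and put
$$m=\lfloor k/2\rfloor,\qquad j=\lceil\log k+\tfrac35\log\log k\rceil,\qquad W=\Big\lfloor\frac{2^j}{(1+3\epsilon)k}\Big\rfloor,\qquad a=j^{-4/5}.$$
Then $W=\Theta(j^{3/5})$ and $2^j/W=(1+3\epsilon+o(1))k$.

For $C\subseteq[k]$, let $\xi_C$ be independent exponential random variables with rates $a^{|C|}(1+a)^{-m}$. Define
$$\xi(y)=\min_{C\subseteq y}\xi_C,\qquad\eta(y)=\lfloor We^{-\xi(y)}\rfloor,\qquad\mathcal A=\{y:|y|+\eta(y)=m\}.$$
The function $\eta$ is nondecreasing, so $|y|+\eta(y)$ is strictly increasing and $\mathcal A$ is an antichain. The variable $\xi(y)$ is exponential with rate $\rho(y)=(1+a)^{|y|-m}$.

Almost surely, $\mathcal A$ lies in the *band* $m-W<|y|\le m$. For $y$ in the band, put $i=m-|y|$ and $\rho=\rho(y)=1-O(aW)$. Then, uniformly,
$$P(y\in\mathcal A)=\Big(\frac{i+1}W\Big)^\rho-\Big(\frac iW\Big)^\rho=\frac{1+o(1)}W.\tag{5}$$
Indeed, $aW\log W\to0$, so $v^{\rho-1}=1+o(1)$ on $[1/W,1]$. This settles $i=0$ directly, and $i\ge1$ by the mean value theorem.

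**Lemma 6.** *Let $\mathcal P$ and $\mathcal P'$ be families of subsets of $T$ and $T'$, respectively. Let $F$ and $F'$ be indicators of events determined by the values of $\xi$ on $\mathcal P$ and on $\mathcal P'$, respectively. Then*
$$|\mathrm{Cov}(F,F')|\le2\sum_{y\in\mathcal P}(1+a)^{-|y\setminus T'|}+2\sum_{y\in\mathcal P'}(1+a)^{-|y\setminus T|}.$$

*Proof.* We may assume that all the set differences are nonempty, since otherwise the bound is trivial. Recompute $F$ and $F'$ with the sets $C\subseteq T\cap T'$ omitted from every minimum. The new indicators depend on disjoint sets of variables, so they are independent.

For $y\in\mathcal P$, the value $\xi(y)$ changes only if its minimum was attained at some $C\subseteq y\cap T'$. This has probability $\rho(y\cap T')/\rho(y)=(1+a)^{-|y\setminus T'|}$. The same applies to $\mathcal P'$. Finally, changing two indicators on events of probabilities $p$ and $p'$ changes their covariance by at most $2(p+p')$. ∎

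We will combine this with the following estimate, in which $y$ and $y'$ range over the subsets of a $d$-element set:
$$\sum_{y,y'}(1+a)^{-|y\setminus y'|}=4^d\Big(1-\frac a{4(1+a)}\Big)^d\le4^de^{-ad/8}.\tag{6}$$

*Definition.* Let $|J|=j$ and $z\subseteq[k]\setminus J$. The subcube $\{z\cup y:y\subseteq J\}$ is a *$J$-subcube*. It is *rich* if it contains at least $(1+2\epsilon)k$ points of $\mathcal A$.

**Lemma 7.** *With high probability, for every set $J$ of size $j$, the number of rich $J$-subcubes is at least*
$$\frac{1-\epsilon-o(1)}{1+3\epsilon}\cdot\frac{B_k}k.$$

*Proof.* Fix $J$. Call $z$ *central* if
$$m-W+j^{11/20}\le|z|+j/2\le m-j^{11/20}.$$
Since $j^{11/20}=o(W)$, estimate (2) shows that the number of central $z$ is
$$(1+o(1))W2^{-j}B_k=\frac{1+o(1)}{1+3\epsilon}\cdot\frac{B_k}k.\tag{7}$$

Let $X_z$ count the points of $\mathcal A$ in the subcube of a central $z$. Since $\sqrt j=o(j^{11/20})$, all but a fraction $o(1)$ of this subcube lies in the band. By (5),
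$$EX_z=(1+o(1))2^j/W=(1+3\epsilon+o(1))k.$$
Apply Lemma 6 to pairs of single points, and use (6) with $d=j$. This gives
$$\mathrm{Var}\,X_z\le4^{j+1}e^{-j^{1/5}/8}=o\big((EX_z)^2\big).$$
So each central subcube is rich with probability $1-o(1)$, uniformly.

Let $R_J$ count the rich central subcubes. Its mean is given by (7), and is $\Theta(2^kk^{-3/2})$. Apply Lemma 6 to pairs of whole subcubes, with $T=z\cup J$ and $T'=z'\cup J$. Each of the $2^j$ points $y$ of the first subcube has $y\setminus T'=z\setminus z'$. By (6) with $d=k-j$,
$$\mathrm{Var}\,R_J\le4\cdot2^j\,4^{k-j}e^{-a(k-j)/8}.$$
Chebyshev's inequality now gives
$$P\big(R_J<(1-\epsilon)ER_J\big)=O\big(\epsilon^{-2}k^3e^{-a(k-j)/8}\big).$$
There are only $e^{O(\log^2k)}$ sets $J$, while $ak=\Theta(k/(\log k)^{4/5})$. A union bound finishes the proof. ∎

**Theorem 2.** *As $k\to\infty$,*
$$\max_{f\in\mathcal M_k}\ \min_\omega|G_{x(f,\omega)}|=(2+o(1))\frac{B_k}k=\Big(\sqrt{8/\pi}+o(1)\Big)\frac{2^k}{k^{3/2}}.$$

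*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix a height function $\eta$ for which the conclusion of Lemma 7 holds. Let $f(y)=1$ if $|y|+\eta(y)>m$, and let $f(y)=0$ if $|y|+\eta(y)<m$. On $\mathcal A$, let the values of $f$ be independent fair bits. Every outcome is monotone.

A rich $J$-subcube carries the same subfunction as a given other $J$-subcube with probability at most $2^{-(1+2\epsilon)k}$. Summed over all $J$, the expected number of rich subcubes whose subfunction is repeated is therefore at most
$$k^j\,4^k\,2^{-(1+2\epsilon)k}=o(B_k/k).$$
Choose $f$ for which this number does not exceed its mean. Then in every order,
$$w_j\ge\frac{1-\epsilon-o(1)}{1+3\epsilon}\cdot\frac{B_k}k.$$
Lemma 1 gives $|G_x|\ge2w_j-1$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

## 6 Typical Monotone Functions

*Definition.* Put $\tau_k=\log\big(k\sqrt{(\pi/2)\log k}\,\big)$ and
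$$\Phi(\tau)=2\sqrt{\frac{\ln2}\pi}\ \sum_{j\in\mathbb Z,\ j>\tau}2^{\tau-j}\sqrt{j-\tau}.$$

The function $\Phi$ is continuous, with period $1$ and mean $1/\ln2$. It is not constant, since its left derivative at an integer is infinite. For $s=\lceil\tau\rceil-\tau$, concavity of the square root gives
$$\sum_{n\ge0}2^{-s-n}\sqrt{s+n}\le2^{1-s}\sqrt{s+1}\le2.$$
Hence $\Phi\le4\sqrt{(\ln2)/\pi}<1.88$. Numerically, $\Phi$ ranges from about $1.27$ to about $1.54$.

Let $m$ be $\lfloor k/2\rfloor$ or $\lceil k/2\rceil$. For a subset $S$ of layer $m$, let $f_S$ equal $1$ on $S$ and above layer $m$, and $0$ elsewhere.

**Lemma 8.** *Let $S$ be a uniformly random subset of layer $m$. With high probability, the truth tables $x$ of $f_S$ satisfy $|G_x|=(\Phi(\tau_k)+o(1))B_k/k$ in all orders simultaneously.*

*Proof.* Consider the $j$-block indexed by $z$, and put $i=m-|z|$. If $i\notin[0,j]$, the block is constant. Otherwise it contains $\binom ji$ independent fair bits, and its other entries depend only on $i$. There are $\binom{k-j}{m-i}$ blocks with a given $i$. By (1), the levels $j>\ell$ contribute $o(B_k/k)$ vertices.

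Fix $0<\epsilon<1/4$ and consider $j\le\ell$. The blocks with $\binom ji\le(1-\epsilon)k$ take $O(\ell^22^{(1-\epsilon)k})$ distinct values. A block with $\binom ji>(1+\epsilon)k$ equals a given other $j$-block with probability at most $2^{-(1+\epsilon)k}$. The same bound holds for the probability that its halves are equal, since each fair bit must then match a fixed entry.

These events depend on the order only through $J_j$ and its first variable, for which there are $k^{O(\log k)}$ choices. Over all choices, the expected number of blocks of the second kind that are repeated or have equal halves is at most $k^{O(\log k)}2^{(1-\epsilon)k}$. So with high probability, in every order,
$$N(1+\epsilon)-o(B_k/k)\le|G_x|\le N(1-\epsilon)+o(B_k/k),$$
where
$$N(\theta)=\sum_{j\le\ell}\ \sum_{i:\binom ji>\theta k}\binom{k-j}{m-i}.$$

By (2), each inner term is $(1+o(1))2^{-j}B_k$. Write $j=\tau_k+s$. For bounded $s$ and $i-j/2=O(\sqrt j)$, Stirling's formula gives
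$$\binom ji=(1+o(1))\,k\,2^se^{-2(i-j/2)^2/j}.$$
The number of $i$ with $\binom ji>\theta k$ is thus $\sqrt{2j\ln2\cdot(s-\log\theta)_+}+o(\sqrt j)$. So level $j$ contributes
$$\Big(2\sqrt{(\ln2)/\pi}\;2^{-s}\sqrt{(s-\log\theta)_+}+o(1)\Big)\frac{B_k}k.$$

The uniform bound $\binom ji=O(2^jj^{-1/2}e^{-(i-j/2)^2/j})$ controls the other levels. It shows that levels with $s$ below a fixed constant contribute nothing, and that a level with $s\ge1$ contributes $O(2^{-s}\sqrt s\,B_k/k)$. Since $\ell-\tau_k\to\infty$, summation gives
$$N(\theta)=\big(\theta^{-1}\Phi(\tau_k+\log\theta)+o(1)\big)B_k/k.$$
Let $\epsilon\to0$ and use the uniform continuity of $\Phi$. ∎

We need the following weak form of Korshunov's theorem [16]; see also [17, Section 5].

*For all but a fraction $o(1)$ of the functions in $\mathcal M_k$, there is an $m\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$ such that all minimal true points lie in layers $m-1$, $m$, $m+1$, and at most $2^{2k/3}$ of them lie outside layer $m$.*

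**Theorem 3.** *There is a sequence $\delta_k\to0$ such that all but a fraction $\delta_k$ of the functions $f\in\mathcal M_k$ satisfy*
$$\Big|\frac k{B_k}\,|G_{x(f,\omega)}|-\Phi(\tau_k)\Big|\le\delta_k\qquad\text{for every order }\omega.$$

*Proof.* Choose $f$ uniformly. Fix $m$, and condition on the set $A$ of minimal true points outside layer $m$. By Korshunov's theorem, it suffices to treat the case in which $A$ lies in layers $m\pm1$ and $|A|\le2^{2k/3}$.

Let $\Gamma$ be the set of neighbors of $A$ in layer $m$, so that $|\Gamma|\le k|A|$. The minimal true points in layer $m$ form a uniformly random subset of the complement of $\Gamma$ in that layer. We may write this subset as $S\setminus\Gamma$, with $S$ as in Lemma 8.

On and below layer $m$, the functions $f$ and $f_S$ agree outside $A\cup\Gamma$. A zero of $f$ in layer $m+1$ either is adjacent to $\Gamma$ or has no lower neighbor in $S$. So the expected number of such zeros is at most $k|\Gamma|+2^{k-m}$. No higher layer has more zeros. Indeed, for $i>m$, a zero in layer $i+1$ has $i+1$ lower neighbors, all zeros, while a point of layer $i$ has only $k-i\le i+1$ upper neighbors.

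By Markov's inequality, with high probability $f$ and $f_S$ differ in at most $2^{3k/4}$ points. Changing one entry of a truth table changes one block on each level, and so changes $|G_x|$ by at most $k+1$. The theorem now follows from Lemma 8. ∎

## References

[1] J. Kieffer, P. Flajolet and E.-h. Yang, "Universal lossless data compression via binary decision diagrams," arXiv:1111.1432.

[2] R. E. Bryant, "Graph-based algorithms for Boolean function manipulation," *IEEE Trans. Comput.* 35 (1986), 677–691.

[3] H.-T. Liaw and C.-S. Lin, "On the OBDD-representation of general Boolean functions," *IEEE Trans. Comput.* 41 (1992), 661–664.

[4] D. Kleitman, "On Dedekind's problem: the number of monotone Boolean functions," *Proc. Amer. Math. Soc.* 21 (1969), 677–682.

[5] I. Wegener, "The size of reduced OBDD's and optimal read-once branching programs for almost all Boolean functions," *IEEE Trans. Comput.* 43 (1994), 1262–1269.

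[6] C. Gröpl, H. J. Prömel and A. Srivastav, "Ordered binary decision diagrams and the Shannon effect," *Discrete Appl. Math.* 142 (2004), 67–85.

[7] N. Pippenger, "The complexity of monotone Boolean functions," *Math. Systems Theory* 11 (1978), 289–316.

[8] B. Bollig and I. Wegener, "Asymptotically optimal bounds for OBDDs and the solution of some basic OBDD problems," ECCC Report TR99-048.

[9] K. Iwama, M. Nozoe and S. Yajima, "Optimizing OBDDs is still intractable for monotone functions," *Proc. MFCS* (1998), 625–635.

[10] I. Razgon, "Classification of OBDD size for monotone 2-CNFs," arXiv:2103.09115.

[11] D. Kleitman and K. Winston, "On the number of graphs without 4-cycles," *Discrete Math.* 41 (1982), 167–172.

[12] J. Balogh, R. Mycroft and A. Treglown, "A random version of Sperner's theorem," arXiv:1404.5079.

[13] R. Impagliazzo, C. Moore and A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.* 28 (2014), 173–176.

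[14] M. Talagrand, "How much are increasing sets positively correlated?" *Combinatorica* 16 (1996), 243–258.

[15] A. W. Marshall and I. Olkin, "A multivariate exponential distribution," *J. Amer. Statist. Assoc.* 62 (1967), 30–44.

[16] A. D. Korshunov, "On the number of monotone Boolean functions," *Problemy Kibernet.* 38 (1981), 5–108.

[17] E. Boros, P. L. Erdős and G. Turán, "Monotone Boolean functions with antichain boundary," arXiv:2612.03877.
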